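# LP-SparseMAP Without Multipliers: A Short Proof of the Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

LP-SparseMAP turns a factor graph into a sparse, differentiable layer. Its central result, due to Niculae and Martins (2020), expresses the Jacobian of the layer through the Jacobians of the individual factors. The original proof differentiates a four-block KKT system, solves it with a pseudo-inverse, and interprets the solution using two formulas for the projector onto an intersection of subspaces. It also takes for granted that the supports are locally constant. We derive the result from the first-order optimality inequality alone, with no multipliers and no linear system to solve. The same inequality removes the assumption on the supports: outside finitely many hyperplanes, the formula holds for every optimal solution. The Jacobian of SparseMAP, previously an ingredient of the proof, follows as a special case.

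## 1. Introduction

A structured hidden layer maps scores to a combination of discrete objects, such as trees or matchings, and training requires the derivative of this map. **SparseMAP** (Niculae et al., 2018) provides such a layer when the best structure can be found exactly. **LP-SparseMAP** (Niculae & Martins, 2020) covers models built from several overlapping factors, by requiring the factors to agree on shared variables.

Agreement couples the factors, yet the backward pass remains local. One repeatedly applies the Jacobian of each factor and averages the results. This fact is the main theorem of Niculae and Martins (their Proposition 3, proved in their App. C), and it is the subject of this paper. Their convergence result for the forward pass is an application of ADMM theory, which we neither use nor revisit.

Our argument rests on a simple observation. Once the support is fixed, the solution can move only within one linear subspace, and optimality prescribes its component in that subspace. We use this as follows.

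- We prove the Jacobian formula, for both variable scores and additional scores, by **subtracting two optimality conditions**. We do not assume that anything is differentiable.
- We obtain the formula **almost everywhere and for every solution**, with no hypothesis of stable supports, independent constraints, or unique local distributions.
- We recover the convergence of the backward iteration and the SparseMAP Jacobian as immediate corollaries.

The complete proof is in §3.1.

## 2. Background

### 2.1 Notation

We write $\triangle_f$ for the probability simplex over a finite set $\mathcal Y_f$, $\operatorname{supp}p$ for the set of nonzero coordinates of $p$, and $A^+$ for the pseudo-inverse of $A$. A *polyhedron* is a finite intersection of closed half-spaces, so its boundary lies in finitely many hyperplanes.

Besides the spectral theorem for symmetric matrices, we use two textbook facts (Rockafellar, 1970, Theorems 19.1 and 19.3): a polyhedral cone is generated by finitely many vectors, and a linear image of a polyhedron is a polyhedron.

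### 2.2 LP-SparseMAP

A factor graph has $d$ variables and a finite set of factors. Factor $f$ has a finite set $\mathcal Y_f$ of configurations, and we regard these sets as disjoint. Each configuration contributes a column to a matrix $M_f$, recording its variable assignments, and to a matrix $N_f$, recording additional features such as transitions. Let $M$ and $N$ be the corresponding block-diagonal matrices, and let $p$ stack the local distributions $p_f\in\triangle_f$.

The factors agree on $\mu\in\mathbb R^d$ when $C\mu=Mp$. Here $C$ copies variable $j$ to each of the $\deg(j)\ge1$ factors containing it. We divide the rows of $C$ and $M$ that belong to variable $j$ by $\sqrt{\deg(j)}$, and from now on $C$ and $M$ denote the **rescaled** matrices ($\widetilde C$ and $\widetilde M$ in the original paper). The columns of $C$ are then unit vectors with disjoint supports, so

$$C^\top C=I.$$

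We use no other property of $C$, $M$ or $N$.

Given scores $\eta=(\eta_M,\eta_N)$, LP-SparseMAP solves

$$
\begin{aligned}
\underset{\mu,\,p}{\text{maximize}}\quad&\langle\eta_M,\mu\rangle+\langle\eta_N,Np\rangle-\tfrac12\|\mu\|^2\\
\text{subject to}\quad&p\in\textstyle\prod_f\triangle_f,\qquad C\mu=Mp.
\end{aligned}\tag{1}
$$

If a variable receives scores from several factors, its entry in $\eta_M$ is their sum. We assume that (1) is feasible. Since $\mu=C^\top Mp$, the feasible set is compact and a solution exists. Strict concavity in $\mu$ makes the output $\mu(\eta)$ unique, although $p$ need not be.

### 2.3 Local Jacobians

Let $S$ be the support of a solution $p$. The vectors that redistribute mass within $S$ form the subspace

$$T=\{q:\ \operatorname{supp}q\subseteq S,\ \ \mathbf 1^\top q_f=0\text{ for all }f\}.$$

The block-diagonal matrices of *local Jacobians* are

$$J_M=MQM^\top,\qquad J_N=MQN^\top,\tag{2}$$

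where $Q$ is the block-diagonal matrix described below. All we need from it is that

$$Q=Q^\top,\qquad \operatorname{range}Q\subseteq T,\qquad J_M\text{ is the orthogonal projector onto }MT.\tag{3}$$

**The active set formula.** Let $\bar M$ consist of the columns of $M_f$ indexed by $S$. Niculae and Martins take these to be linearly independent and use

$$Q_f=Z-\frac{zz^\top}{\mathbf 1^\top z},\qquad Z=(\bar M^\top\bar M)^{-1},\qquad z=Z\mathbf 1,$$

padded with zeros outside $S$. This matrix is symmetric and $Q_f\mathbf 1=0$, which gives the first two properties in (3). Also, $Q_f\bar M^\top\bar Mq=q$ whenever $\mathbf 1^\top q=0$. Thus the symmetric matrix $J_M$ maps into $MT$ and fixes every vector of $MT$, which gives the third.

**Dependent columns.** In general, one may take $Q=U(U^\top M^\top MU)^+U^\top$, where the columns of $U$ are a basis of $T$ chosen factor by factor. Then $J_M$ is the usual least-squares projector onto the range of $MU$, so (3) holds again.

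## 3. Backward pass

### 3.1 The Jacobian

**Proposition 1.** *For each factor graph there is a finite union of hyperplanes $E$ with the following property. Let $\eta\notin E$, let $(\mu,p)$ be any solution of (1), and let $J_M,J_N$ be the local Jacobians of $S=\operatorname{supp}p$. Set $K=C^\top J_MC$. Then $J=\lim_{n\to\infty}K^n$ exists and is the orthogonal projector onto $\{v:Kv=v\}$. In particular $J=J^\top=KJ$. Moreover,*

$$\frac{\partial\mu}{\partial\eta_M}=J\qquad\text{and}\qquad\frac{\partial\mu}{\partial\eta_N}=JC^\top J_N.\tag{4}$$

*The same holds at $\eta\in E$ if all nearby scores admit a solution with support $S$.*

The original statement describes $J$ by the equations $J=J^\top=KJ$. These are also satisfied by $J=0$. The intended solution, identified in the original proof, is the limit above.

*Proof.* **The limit.** By (3) and $C^\top C=I$,

$$0\le\langle v,Kv\rangle=\|J_MCv\|^2\le\|Cv\|^2=\|v\|^2,$$

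and the upper bound is attained exactly on the subspace

$$V=\{v:\ Cv\in MT\}.$$

So the symmetric matrix $K$ has its eigenvalues in $[0,1]$, and its fixed space is $V$. Hence $K^n$ converges to the orthogonal projector $J$ onto $V$.

**The region of a support.** Consider the cone

$$D=\{(v,q):\ Cv=Mq,\ \ \mathbf 1^\top q_f=0\text{ for all }f,\ \ q_y\ge0\text{ for }y\notin S\}.$$

Let $R_S$ be the set of scores $\eta$ for which some feasible $(\mu,p)$ with $\operatorname{supp}p\subseteq S$ satisfies

$$\langle\eta_M-\mu,v\rangle+\langle\eta_N,Nq\rangle\le0\qquad\text{for all }(v,q)\in D.\tag{5}$$

The left side is the derivative of the objective along $(v,q)$. Such a pair is optimal, because the objective is concave and every feasible point lies in $(\mu,p)+D$. Conversely, a solution with support exactly $S$ satisfies (5), because a small step along any direction in $D$ keeps it feasible.

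It suffices to impose (5) on finitely many generators of $D$, and each resulting inequality is linear in $(\eta,\mu,p)$. Thus $R_S$ is a projection of a polyhedron, hence a polyhedron. There are finitely many supports, so finitely many hyperplanes cover the boundaries of all these regions. Let $E$ be their union. Under either hypothesis of the proposition, the given $\eta$ is an interior point of $R_S$.

**The solution on that region.** Take any $\eta\in R_S$, with $(\mu,p)$ as in (5). For $v\in V$, put $q=QM^\top Cv$. By (2) and (3),

$$q\in T,\qquad Mq=J_MCv=Cv,\qquad Nq=J_N^\top Cv.$$

Both $(v,q)$ and $-(v,q)$ lie in $D$, so (5) gives $\langle\eta_M-\mu+C^\top J_N\eta_N,\,v\rangle=0$. Since $v\in V$ was arbitrary,

$$J\mu=J(\eta_M+C^\top J_N\eta_N).\tag{6}$$

Now take a second point $\eta'\in R_S$, with its pair $(\mu',p')$. Then $p'-p\in T$, so $\mu'-\mu\in V$, that is, $J(\mu'-\mu)=\mu'-\mu$. Subtracting the two instances of (6) gives

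$$\mu(\eta')-\mu(\eta)=J(\eta'_M-\eta_M)+JC^\top J_N(\eta'_N-\eta_N).\tag{7}$$

At an interior point of $R_S$, this proves (4). $\qquad\blacksquare$

### 3.2 Consequences

Backpropagation needs the product of the transposed Jacobian with an incoming gradient $g$. The backward algorithm of Niculae and Martins copies $g$ to the factors, applies the local Jacobians, averages, and repeats. One round is a multiplication by $K$.

**Corollary 1.1.** *In the setting of Proposition 1, let $g_t=K^tg$. Then, at a geometric rate,*

$$g_t\to\Big(\frac{\partial\mu}{\partial\eta_M}\Big)^{\!\top}g\qquad\text{and}\qquad J_N^\top Cg_t\to\Big(\frac{\partial\mu}{\partial\eta_N}\Big)^{\!\top}g.$$

*Proof.* For $t\ge1$ we have $\|g_t-Jg\|\le\rho^t\|g\|$, where $\rho$ is the largest eigenvalue of $K$ below $1$, or $0$ if there is none. Now transpose (4). $\blacksquare$

So far we have used (2) only as a definition. The next result justifies the name "local Jacobians".

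**Corollary 1.2 (SparseMAP).** *If $C=I$, the two derivatives in (4) are $J_M$ and $J_N$.*

*Proof.* Here $K=J_M$ is a projector, so $J=J_M$. The range of $J_N$ lies in $MT$, so $J_MJ_N=J_N$. $\blacksquare$

One may instead define $J_M$ and $J_N$ as the actual derivatives of the local subproblems at a fixed point of the forward pass. Whenever those derivatives exist, (4) holds with no exceptional set. App. A deduces this variant.

### 3.3 Examples

**Matching.** Arrange the variables in a square matrix, with one XOR factor per row and one per column. Then $J$ projects onto the matrices that vanish wherever $\mu$ does and have zero row and column sums. The equality constraints of this model are linearly dependent, because the row sums and the column sums have the same total. The KKT matrix is therefore singular at every $\eta$, and the implicit function theorem does not apply to it directly. The proof above is unaffected.

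**The exceptional set is needed.** Take one factor allowing all four assignments of two binary variables, with no additional features. Then $\mu(\eta)$ clips $\eta$ to $[0,1]^2$, and it is not differentiable where a coordinate of $\eta$ equals $0$ or $1$.

Differentiability alone does not suffice either. At $\eta=(\frac12,\frac12)$ the Jacobian is $I$. However, the uniform distribution on $\{(1,0),(0,1)\}$ is optimal there, and its support gives the rank-one projector onto the span of $(1,-1)$.

## 4. Related work

**Sparse structured layers.** The formula (4), the degree rescaling, the projector property of $J_M$ and the backward iteration are due to Niculae and Martins (2020). The single-factor formula is due to Niculae et al. (2018). The only earlier proof of (4) that we know is the original one. It differentiates the KKT system in the local distributions, the output and two families of multipliers, and reaches $2C^\top(J_M+CC^\top)^+J_MC$ by block elimination. It then invokes one formula to recognize a projector onto an intersection of subspaces, and another to turn that projector into a limit. In our proof, (6) replaces the elimination, and the limit is read off the quadratic form of $K$. The latter step is the standard finite-dimensional argument for von Neumann's alternating projections.

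**Differentiable optimization.** General-purpose layers differentiate KKT or fixed-point equations (Amos & Kolter, 2017; Blondel et al., 2022), or first reduce to the active constraints (Magoon et al., 2024). Their usual justification requires nondegeneracy, which already fails for the matching model in §3.3.

Derivatives of projections onto polyhedra are classical (Haraux, 1977). Han and Sun (1997) gave an exact difference identity for such projections, similar to (7). Li et al. (2020) construct an element of the Han–Sun Jacobian without computing multipliers, and Yang et al. (2026) use it for backpropagation. These results are phrased through the active inequalities of the whole polyhedron. They do not address the scores $\eta_N$ or the supports of individual factors.

**Piecewise affine solution maps.** Dividing the parameters into polyhedral regions indexed by active sets is standard in parametric quadratic programming (Bemporad et al., 2002). Discarding a null set of boundaries, so that a derivative formula holds for *any* of several solutions, is the approach of Tibshirani and Taylor (2012) to the lasso. Chen et al. (2020) obtain divergence formulas for more general projection estimators. We borrow both the regions and the removal of boundaries from this literature, but rely on none of its theorems. Our contribution is to obtain the regions and the factor-wise formula together from the single inequality (5).

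## 5. Conclusions

For a fixed support, the output of LP-SparseMAP moves only along directions that every factor can follow, and these are the fixed vectors of the averaged local Jacobian. Testing optimality along them gives the backward pass as an exact identity between finite differences. Like the original theorem, this concerns exact solutions of (1). It does not bound the gradient error caused by stopping the forward pass early.

# Supplementary Material

## A. Differentiable local subproblems

This appendix treats the alternative definition of the local Jacobians mentioned in §3.2. It is not needed for Proposition 1.

Let $s(\zeta)$ be the output of (1) at scores $\zeta=(\zeta_M,\zeta_N)$ when $C$ is replaced by the identity. Thus $s$ solves all the SparseMAP subproblems independently. Fix a step size $\gamma\ge0$, and call $(\mu,w)$ a *converged state* for $\eta$ if

$$C^\top w=\eta_M\quad\text{and}\quad C\mu=s(\zeta),\qquad\text{where }\ \zeta=\frac{(w+\gamma C\mu,\ \eta_N)}{1+\gamma}.\tag{8}$$

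These equations hold when the forward pass of Niculae and Martins (their Algorithm 1) has converged. There, $w$ stacks the rescaled per-factor scores minus the dual variables, and the dual variables stay in $\ker C^\top$.

**Proposition 2.** *Let $(\mu,w)$ be a converged state for $\eta$. Suppose that $s$ is differentiable at $\zeta$, with partial Jacobians $J_M$ and $J_N$. Then $\mu(\cdot)$ is differentiable at $\eta$, and (4) holds with $J=\lim_n(C^\top J_MC)^n$.*

*Proof.* **Converged states are optimal.** Let $p$ solve the local subproblems at $\zeta$, so that $Mp=C\mu$. For any $(\mu',p')$ feasible in (1), the local first-order condition, multiplied by $1+\gamma$, reads

$$\langle w-C\mu,\ M(p'-p)\rangle+\langle\eta_N,\ N(p'-p)\rangle\le0.$$

The first term equals $\langle\eta_M-\mu,\ \mu'-\mu\rangle$. This is the first-order condition of (1), so $\mu=\mu(\eta)$.

**The map $s$ is affine near $\zeta$.** By the proof of Proposition 1 with $C=I$, finitely many polyhedra cover the score space, and $s$ is affine on each. A small open ball around $\zeta$ meets only those that contain $\zeta$. So $s$ is affine along every radius of this ball, and therefore equals its first-order expansion there.

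The ball contains non-exceptional points, so by Corollary 1.2 the matrices $J_M$ and $J_N$ have the form (2) for some support. In particular $J_M^2=J_M$ and $J_MJ_N=J_N$. With $K=C^\top J_MC$, the first step in the proof of Proposition 1 shows that $J$ exists, that it projects orthogonally onto $\ker(I-K)$, and that $J_MCJ=CJ$.

**Moving the state.** Given a perturbation $\Delta\eta$, put $u=\Delta\eta_M+C^\top J_N\Delta\eta_N$ and

$$\Delta\mu=Ju,\qquad\Delta w=C\Delta\mu-J_N\Delta\eta_N+(I-J_M)C(I-K)^+u.$$

We have $C^\top(I-J_M)C=I-K$ and $(I-K)(I-K)^+=I-J$. Together with the identities above, these give

$$C^\top\Delta w=\Delta\eta_M,\qquad J_M(\Delta w+\gamma C\Delta\mu)+J_N\Delta\eta_N=(1+\gamma)\,C\Delta\mu.$$

All increments are linear in $\Delta\eta$, so for small $\Delta\eta$ the new local scores remain in the ball. The last two equations then say that $(\mu+\Delta\mu,\ w+\Delta w)$ satisfies (8) for $\eta+\Delta\eta$. Hence $\mu(\eta+\Delta\eta)=\mu(\eta)+Ju$, which is (4). $\qquad\blacksquare$
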